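# A Conservation Law for the Cost of Adaptation in $\mathcal X$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic continuum-armed bandits, not knowing the Hölder exponent has a polynomial cost, which Hadiji [6] computed at a single horizon. We determine how often one function can impose this cost on an anytime algorithm. A lower bound and a matching algorithm characterize the regret exponents that can be enforced at several well-separated horizons. The answer is a *conservation law*: the excesses over the minimax exponent are drawn from a fixed budget, and Hadiji's cost exhausts it. We also show that adaptation is asymptotically free for every fixed function when a bound on the Hölder constant is known. Without such a bound, it is free at most horizons but not at all of them.

## 1 Introduction

A player who faces a continuum of arms has to rely on some regularity of the mean-payoff function. If she knows that it is Hölder with exponent $\alpha$ around its maximum, her optimal regret after $T$ rounds is of order

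$$T^{\rho},\qquad \rho=\frac{\alpha+1}{2\alpha+1}.\tag{1}$$

Locatelli and Carpentier [13] proved that no algorithm attains (1) for all $\alpha$ at once. Hadiji [6] then found all the Pareto-optimal compromises. For instance, a player who wants regret close to $\sqrt T$ on very smooth functions can guarantee

$$T^{(\alpha+2)/(2\alpha+2)}\tag{2}$$

up to logarithmic factors, and nothing better.

The hard functions behind these results are tailored to one horizon. An anytime algorithm, however, meets a single function and is judged at many horizons. This raises the question:

*How many times can one function make the player pay the cost of adaptation?*

**A conservation law.** To impose the cost, the environment hides a narrow peak. The player eventually finds the peak, which proves to her that the function is rough. She may then explore more without exceeding the minimax rate of any class that contains the function. The next peak must therefore be rougher, and the true value of $\alpha$ limits how rough it can be.

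We compute the outcome of this game exactly. We construct an algorithm, ignorant of the regularity, against which regrets $T_1^{\theta_1},\dots,T_n^{\theta_n}$ with $\theta_j\ge\rho$ can be enforced at well-separated horizons $T_1<\dots<T_n$ only if

$$\sum_{j=1}^n\frac{\theta_j-\rho}{(1-\theta_1)\cdots(1-\theta_j)}\;\le\;\frac1{2\alpha+1}.\tag{3}$$

Conversely, every algorithm concedes all the sequences that satisfy (3), up to an arbitrarily small loss in the exponents, unless it exceeds the minimax exponent of some class arbitrarily many times. The exponent in (2) gives equality in (3) with $n=1$. Once it has been paid, nothing is left for the other horizons.

### 1.1 Related work

**Adaptation at one horizon.** The closest works are [13] and [6]. Similar trade-offs are known for contextual bandits [9, 16], multiple best arms [17], higher-order Hölder classes [12] and kernel classes [11]. All these lower bounds choose a new function for each horizon. The characterization in [6] is the case $n=1$ of ours.

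**Adaptation under extra assumptions.** Rate (1) can be recovered when the value of the maximum is known [13]. Adaptation is also possible under zooming continuity [2] and, in contextual problems, under self-similarity [5, 14]. In linear bandits, Ghosh et al. [4] adapt to the dimension after an instance-dependent initial period, which is close in spirit to our Theorem 3(a). Our main results use exactly the function classes of [6].

**Tools.** Our building block is a variant of Lattimore's unbalanced UCB [10]. Discarding a model once the data contradict it is standard in bandit model selection; see, e.g., [15]. One step of our lower bound is the argument of [13], in the form given in [6]. Nesting peaks to defeat an algorithm at infinitely many horizons goes back to [7, 8], and lower bounds for fixed functions are classical in regression [1].

### 1.2 Contributions and outline

Section 2 defines enforceable exponents and characterizes them (Theorem 1). The law (3) is the main special case. We also show that MeDZO, the algorithm of [6], pays the full cost arbitrarily many times.

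Section 3 presents our algorithm, its finite-time guarantee (Theorem 2), and the consequences for a fixed function (Theorem 3). Section 4 proves Theorem 2. The remaining proofs, including all the lower bounds, are in the appendices.

## 2 Setup, preliminary discussion

### 2.1 Notation and known results

The mean-payoff function is a measurable $f:[0,1]\to[0,1]$ with maximum $M(f)$. In round $t$ the player picks $X_t\in[0,1]$. She observes $Y_t$, drawn independently of the past from a $(1/4)$-subgaussian law attached to $X_t$, with mean $f(X_t)$. Lower bounds use Gaussian noise of variance $1/4$. Algorithms may be randomized, and they are not told the horizon. The regret is

$$R_T(f)=\mathbb E\sum_{t=1}^T\big(M(f)-f(X_t)\big).$$

It is convenient to measure smoothness by $y=\alpha/(\alpha+1)\in(0,1)$. We write $f\in\mathcal H_y(L)$ if $f$ has a maximizer $x^\star$ such that

$$f(x^\star)-f(x)\le L|x-x^\star|^{\alpha}\quad\text{for all }x,\qquad\text{where }\alpha=\frac y{1-y}.$$

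These classes shrink as $y$ grows. The minimax exponent is $\rho(y)=1/(1+y)$, and the exponent in (2) is $1-y/2$.

**Admissible rates.** By [6, Theorem 1 and Corollary 1], the Pareto-optimal exponents at one horizon are the functions $y\mapsto\max(m,1-my)$ with $m\in[1/2,1]$. The anytime version of MeDZO with input $m$ ensures, for all $y$, $L$, $T\ge2$ and $f\in\mathcal H_y(L)$,

$$R_T(f)\le4000\,(\log_2T^m)^{3/2}\max\big(T^m,\;L^{1-y}\,T^{1-my}\big).\tag{4}$$

### 2.2 Lower bounds: what can be enforced at several horizons

Regret is nondecreasing in $T$, so one costly episode spoils a polynomial range of horizons. To count distinct episodes, we separate horizons by squaring.

**Definition 1.** Fix an algorithm. A vector $\theta=(\theta_1,\dots,\theta_n)$ *can be enforced* on $\mathcal H_y(L)$ if there is a constant $C$ with the following property. For arbitrarily large $T_1$, there exist $f\in\mathcal H_y(L)$ and horizons $T_2,\dots,T_n$ with $T_j^2\le T_{j+1}\le T_j^C$ such that

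$$R_{T_j}(f)\ge T_j^{\theta_j}\qquad\text{for }j=1,\dots,n.$$

**Definition 2.** Fix an algorithm and $L>0$. The *recurrent rate* $\beta(y)$ is the supremum of the numbers $t$ such that the constant vectors $(t,\dots,t)$ of every length can be enforced on $\mathcal H_y(L)$. This function is nonincreasing, and we set $\beta(1)=\lim_{y\to1}\beta(y)$.

A *profile* is a nonincreasing function $\beta:(0,1]\to[1/2,1]$ with $\beta\ge\rho$. Given a profile, a smoothness $y$ and a vector $\theta\in[\beta(y),1)^n$, define

$$z_0=1,\qquad z_j=\frac{1-\theta_j}{\beta(z_{j-1})}.\tag{5}$$

One may think of $z_j$ as the smoothness that the function has left after $j$ episodes. Since $1-\theta_j\le y/(1+y)$ and $\beta\ge\rho$,

$$0<z_j\le\frac1{1+y}\,y+\frac y{1+y}\,z_{j-1}.\tag{6}$$

So the sequence is well defined, and $z_n\ge y$ implies $1>z_1\ge\dots\ge z_n\ge y$. We write $\theta\pm\varepsilon$ for the vector with entries $\theta_j\pm\varepsilon$.

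**Theorem 1.**

*(a) For every algorithm and every $L>0$, the recurrent rate $\beta$ is a profile. If $\theta\in[\beta(y),1)^n$ satisfies $z_n\ge y$, then $\theta-\varepsilon$ can be enforced on $\mathcal H_y(L)$ for every $\varepsilon>0$.*

*(b) For every profile $\beta$, there is an algorithm, depending only on $\beta$, for which the following holds for all $L$, $y$ and $n$. Its recurrent rate is at most $\beta$. If $\theta\in[\beta(y),1)^n$ satisfies $z_n\le y$, then $\theta+\varepsilon$ cannot be enforced on $\mathcal H_y(L)$ for any $\varepsilon>0$.*

Part (a) holds even if the player knows $L$, and is proved in Appendix B. Part (b) is proved in Section 3.3.

At one horizon, the player must choose among incomparable rates. For recurrent rates there is a best choice, namely $\beta=\rho$, and it leads to the conservation law.

**Corollary 1.** *Some algorithm has recurrent rate $\rho$ for every $L$. For $\beta=\rho$, the condition $z_n\ge y$ is equivalent to (3), with equality in one exactly when there is equality in the other.*

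*Proof.* The first claim is Theorem 1. For $\beta=\rho$, recursion (5) reads $z_j=(1-\theta_j)(1+z_{j-1})$, that is,

$$z_j-y=(1-\theta_j)(z_{j-1}-y)-(1+y)\big(\theta_j-\rho(y)\big).$$

Divide by $(1-\theta_1)\cdots(1-\theta_j)$, sum over $j$, and use $(1-y)/(1+y)=1/(2\alpha+1)$. ∎

For example, the critical value for enforcing the same exponent $n$ times is $1-q$, where $q>0$ solves

$$q+q^2+\dots+q^{n-1}+2q^n=\frac{\alpha}{\alpha+1}.$$

For Lipschitz functions, this gives the following exponents.

| Number of horizons | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| Critical exponent | $3/4$ | $(5-\sqrt5)/4\approx0.691$ | $0.675$ | $0.669$ | $2/3$ |

Theorem 1 also extends the characterization of [6]. Say that an algorithm *achieves $\beta$ with $n-1$ exceptions* if there are no $L$, $y$ and $\varepsilon>0$ for which the constant vector of length $n$ with entries $\beta(y)+\varepsilon$ can be enforced on $\mathcal H_y(L)$.

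**Corollary 2.** *A continuous profile $\beta$ is achievable with $n-1$ exceptions if and only if, for every $y$ with $\beta(y)<1$, the $n$-th iterate of $z\mapsto(1-\beta(y))/\beta(z)$ started at $1$ is at most $y$.*

For $n=1$ the condition is $\beta(y)\ge1-\beta(1)y$, whose minimal solutions are the admissible rates of [6]. For $\beta=\rho$ it fails for every $n$, so no fixed number of exceptions allows full adaptation.

### 2.3 Is a new algorithm needed?

It is, because a guarantee that is polynomial in $L$ forces the cost to recur.

**Proposition 1.** *Suppose that, for some $w\in(0,1)$, $m\in(0,1]$ and $C,\kappa>0$, an algorithm satisfies $R_T(f)\le C(1+L)^\kappa T^m$ for all $L$, $T\ge2$ and $f\in\mathcal H_w(L)$. Then, for every $L$, its recurrent rate satisfies $\beta(y)\ge1-my$ for all $y$.*

By (4), MeDZO with input $1/2$ meets this hypothesis for every $m>1/2$, with $w$ close enough to $1$. Its recurrent rate is therefore $1-y/2$. In the table above, all its entries would be $3/4$.

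## 3 An optimal algorithm and its analysis

Section 3.1 describes a subroutine that has low regret and also measures the roughness of $f$. Section 3.2 uses this measurement to tune the next call to the subroutine.

### 3.1 An unbalanced UCB as a building block

For a dyadic rational $x\in[0,1]$, let $K(x)$ be its denominator in lowest terms. For real $b\ge1$, let $G(b)=\{x:K(x)\le b\}$. This grid has at most $2b$ points, and every arm is within $1/b$ of it. Write $g=M(f)-f$ and define

$$D(b)=\min_{x\in G(b)}\Big(g(x)+\frac{K(x)}b\Big).$$

The function $D$ is nonincreasing and at most $2$. If $f\in\mathcal H_y(L)$, then the point of $G(b^{1-y})$ closest to $x^\star$ shows that

$$D(b)\le(L+1)\,b^{-y}\qquad\text{for all }b\ge1.\tag{7}$$

Let $\ell(t)=2\ln(2t)$.

> **Algorithm 1** (unbalanced UCB, adapted from [10])
>
> **Input:** a length $\tau$ and a budget $B\in[\sqrt\tau,\tau]$.
>
> 1. Set $c_k=\sqrt{\ell(\tau)/k}$. Let $\hat\mu_{x,k}$ denote the average of the first $k$ rewards of arm $x$ in this run.
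> 2. For $\tau$ rounds, play an arm of $G(B)$ with the largest index. The index of an arm $x$ played $k$ times is $\hat\mu_{x,k}+3c_k-K(x)/B$, or $+\infty$ if $k=0$.
> 3. Let $\hat M$ be the average of the $\tau$ rewards, minus $c_\tau$. Let $\bar f(x)$ be the smallest value of $\hat\mu_{x,k}+c_k$ seen during the run, or $+\infty$ if $x$ was never played. Let $\hat g(x)$ be $\hat M-\bar f(x)$, clipped to $[0,1]$.
>
> **Output:** the function $\hat D(b)=\min_{x\in G(b)}\big(\hat g(x)+K(x)/b\big)$.

The factor $3$ makes the algorithm sample bad arms long enough to estimate their gaps within a constant factor. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $W=26\,\ell(\tau)^2B$. With probability at least $1-1/\tau$, both of the following hold:*

*(i) $\sum_{t=1}^\tau g(X_t)\le\tau D(B)+W$;*

*(ii) $\tfrac12D(b)-D(B)-3W/\tau\le\hat D(b)\le D(b)$ for all $b\ge1$.*

### 3.2 Measure, Refute, ITerate: the MeRIT algorithm

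MeRIT works in regimes of doubling lengths. Before each regime, it finds the largest smoothness for which (7) is not refuted by the previous run. It then spends the budget that the profile allows for that smoothness. A slowly growing *allowance* $\Lambda$ stands in for the unknown constant $L+1$.

> **Algorithm 2** (MeRIT)
>
> **Input:** a profile $\beta$, extended by $\beta(0)=1$, and a nondecreasing function $\Lambda:[1,\infty)\to[2,\infty)$.
>
> 1. Run Algorithm 1 with length $1$ and budget $1$.
> 2. For $\tau=2,4,8,\dots$, take the output $\hat D$ of the previous run and set
> $$\hat y_\tau=\max\big\{z\in[0,1]:\ \hat D(b)\le\Lambda(\tau)\,b^{-z}\ \text{for all }b\in[1,\tau]\big\}.\tag{8}$$
> Then run Algorithm 1 afresh with length $\tau$ and budget $B_\tau=\tau^{\beta(\hat y_\tau)}$.

Since $\hat D\le2$, the set in (8) is a closed interval containing $0$. The run of length $\tau$, which we call *regime $\tau$*, occupies rounds $\tau,\dots,2\tau-1$.

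**Theorem 2.** *Let $f\in\mathcal H_y(L)$, and let $t_0\ge1$ satisfy $\Lambda(t_0)\ge L+1$. Let $\theta\in[\beta(y),1)^n$ satisfy $z_n\le y$. For any horizons $T_1,\dots,T_n$ with $T_{j+1}\ge T_j^2$, there is at least one $j$ for which MeRIT satisfies*

$$R_{T_j}(f)\le8t_0+4100\,\Lambda(T_n)\,\ell(T_j)^2\,T_j^{\theta_j}.\tag{9}$$

### 3.3 Discussion: optimality

*Proof of Theorem 1(b).* Run MeRIT with $\Lambda(t)=2+\ln t$. For horizons as in Definition 1, we have $\Lambda(T_n)\le2+C^n\ln T_1$. The right-hand side of (9) is then smaller than $T_j^{\theta_j+\varepsilon}$ once $T_1$ is large. So $\theta+\varepsilon$ cannot be enforced.

Now let all the $\theta_j$ equal some $t\in(\beta(y),1)$. Then $z_j\le(1-t)(1+z_{j-1})$, so $\limsup_nz_n\le(1-t)/t<y$. Hence $z_n\le y$ for some $n$, and the recurrent rate at $y$ is at most $t$. Let $t$ decrease to $\beta(y)$. If $\beta(y)=1$, there is nothing to prove. ∎

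The exponents at a single horizon do not deteriorate. For $m\in[1/2,1)$, take the profile $\beta=\max(m,\rho)$. Theorem 2 with $n=1$ then gives the admissible exponent $\max(m,1-my)$ at every horizon. In particular, the choice $\beta=\rho$ guarantees both (2) and (3).

### 3.4 About the allowance: the case of a fixed function

We now fix $f$ and let the horizon grow. Define

$$\vartheta(f)=\limsup_{T\to\infty}\frac{\ln(1+R_T(f))}{\ln T}.$$

A *window* is an interval $[t,t^2)$. It takes about $\log_2\log_2N$ windows to cover $[2,N]$. We write $\log^*$ for the iterated logarithm.

**Theorem 3.** *Let $\varepsilon\in(0,1/2)$.*

*(a) Suppose a bound $L\ge1$ is known, and run MeRIT with $\beta=\rho$ and $\Lambda\equiv L+1$. For every $y$ and every $f\in\mathcal H_y(L)$,*

$$R_T(f)\le8+4100\,(L+1)\,\ell(T)^2\,T^{\rho(y)+\varepsilon}$$

*for all $T$ outside fewer than $\log_2(1/\varepsilon)$ windows. In particular, $\vartheta(f)\le\rho(y)$.*

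*(b) Run MeRIT with $\beta=\rho$ and $\Lambda(t)=2+\ln t$. For all $L$, $y$ and $f\in\mathcal H_y(L)$, the horizons $T\le N$ with $R_T(f)>T^{\rho(y)+\varepsilon}$ are covered by $O(\log^*N)$ windows. The implied constant depends only on $L$ and $\varepsilon$.*

*(c) For every algorithm, there is $m\in[1/2,1]$ such that, for all $y$,*

$$\sup_{L>0}\ \sup_{f\in\mathcal H_y(L)}\vartheta(f)\ge\max(m,1-my).$$

The lower bound of [6] at one horizon holds even when $L$ is known. For a fixed function, by contrast, a bound on $L$ removes the cost of not knowing $\alpha$. Without such a bound, the cost is rare, but the trade-off of [6] returns in full along a subsequence of horizons.

## 4 Proof of Theorem 2

We assume that (9) fails for every $j$, and we show that $z_n>y$.

Write $\Lambda^\star=\Lambda(T_n)$. Since $R_{T_1}(f)\le T_1$, we have $T_1>8t_0$, and hence $\Lambda^\star\ge L+1$. Set

$$q=1-\beta(y),\qquad p=\min(q,\,y/2),\qquad s=q/p.$$

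Then $0<q\le y/(1+y)$. We claim that $s+q\le2$. This is clear if $s=1$, and otherwise $s+q=q(2+y)/y\le(2+y)/(1+y)\le2$. It follows that

$$1\le s\le2\qquad\text{and}\qquad s(1-y/2)\le s-q\le2\beta(y).\tag{10}$$

Sums over $\tau$ run over powers of two. We use the bound $\sum_{\tau\le t}\tau^a\le4t^a$, valid for $a\ge1/2$.

**Bounding the regret of one regime.** The regimes $\tau<4t_0$ last fewer than $8t_0$ rounds in total. For $\tau\ge4t_0$, let $E_\tau$ be the event that the conclusions of Lemma 1 hold in the three regimes $\tau/4$, $\tau/2$ and $\tau$. Applying the lemma conditionally on the past gives $\mathbb P(E_\tau^c)\le7/\tau$.

On $E_\tau$, the inequality $\hat D\le D$ and (7) show that $\hat y_{\tau/2}\ge y$ and $\hat y_\tau\ge y$. Therefore

$$B_{\tau/2}\le(\tau/2)^{\beta(y)}\qquad\text{and}\qquad B_\tau\le\tau^{\beta(y)}.$$

Suppose that $\hat y_\tau\le z$ on $E_\tau$, for some deterministic $z$. Then $B_\tau\ge\tau^{\beta(z)}$ on $E_\tau$. The complement of $E_\tau$ contributes at most $7$ to the expected regret $r_\tau$ of the regime, and $\ell(\tau)^2\ge17$. So Lemma 1(i) gives

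$$r_\tau\le\tau D\big(\tau^{\beta(z)}\big)+27\,\ell(\tau)^2\tau^{\beta(y)}.\tag{11}$$

We may always take $z=1$. In that case the first term is at most $\Lambda^\star\tau^{1-y/2}$, by (7).

**Bounding the measurement error.** On $E_\tau$, apply Lemma 1(ii) to regime $\tau/2$. The function $\hat D$ that defines $\hat y_\tau$ satisfies, for all $b\geq 1$,

$$\tfrac12D(b)-\hat D(b)\le\Lambda^\star(\tau/2)^{-y/2}+78\,\ell(\tau)^2(\tau/2)^{-q}\le60\,\Lambda^\star\varphi(\tau),\tag{12}$$

where $\varphi(t)=\ell(t)^2t^{-p}$. The last step uses $\Lambda^\star\ge2$, $\ell(\tau)^2\ge17$ and $p\le1/2$.

Note that $\ln\varphi(t)$ is a concave function of $\ln t$, and that $\varphi(1)>1$. Hence $\varphi$ is nonincreasing beyond any point at which it is smaller than $1$.

**Each costly horizon lowers the estimated smoothness.** Let $S_0=4t_0$ and $S_j=T_j^s$. We prove the following statement by induction on $j$.

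> $(\mathrm H_j)$: We have $z_j>y$, and $\hat y_\tau\le z_j$ on $E_\tau$ for every regime $\tau\in[S_j,T_n]$.

Statement $(\mathrm H_0)$ is trivial. Assume $(\mathrm H_{j-1})$, and write $A=\Lambda^\star\ell(T_j)^2$.

The first $T_j$ rounds belong to regimes $\tau\le T_j$. We use (11) with $z=1$ when $\tau<S_{j-1}$, and with $z=z_{j-1}$ otherwise:

$$R_{T_j}(f)\le8t_0+108\,\ell(T_j)^2T_j^{\beta(y)}+\sum_{4t_0\le\tau<S_{j-1}}\Lambda^\star\tau^{1-y/2}+\sum_{S_{j-1}\le\tau\le T_j}\tau D\big(\tau^{\beta(z_{j-1})}\big).$$

The first sum is empty if $j=1$. Otherwise, by (10), it is at most $4\Lambda^\star T_{j-1}^{2\beta(y)}\le4\Lambda^\star T_j^{\beta(y)}$. Since $\theta_j\ge\beta(y)$, the two middle terms add up to at most $55A\,T_j^{\theta_j}$.

Because (9) fails, the last sum exceeds $4000A\,T_j^{\theta_j}$. So one of its terms exceeds $1000A\,\tau^{\theta_j}$. For this $\tau$, put $b=\tau^{\beta(z_{j-1})}\in(1,T_j]$. By (5), we have $\tau^{\theta_j-1}=b^{-z_j}$. We also have $\tau^{\theta_j-1}\ge T_j^{-q}$. Thus

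$$D(b)>1000A\,b^{-z_j}\ge1000A\,T_j^{-q}.\tag{13}$$

Comparing (13) with $D(b)\le\Lambda^\star b^{-y}$ shows that $z_j>y$.

It remains to see that later regimes detect (13). Since $s\le2$, we have $\varphi(S_j)\le4\ell(T_j)^2T_j^{-q}$. By (13) and $D\le2$, this is smaller than $1$. So every regime $\tau'\in[S_j,T_n]$ satisfies

$$60\,\Lambda^\star\varphi(\tau')\le60\,\Lambda^\star\varphi(S_j)\le240A\,T_j^{-q}\le\tfrac14D(b).$$

On $E_{\tau'}$, inequalities (12) and (13) now give

$$\hat D(b)\ge\tfrac14D(b)>\Lambda(\tau')\,b^{-z_j}.$$

As $b\le\tau'$, definition (8) forces $\hat y_{\tau'}\le z_j$. This proves $(\mathrm H_j)$.

**Conclusion.** Statement $(\mathrm H_n)$ gives $z_n>y$, which contradicts the hypothesis. ∎

## 5 Further considerations

**Dependence on $L$.** With $\Lambda(t)=2+\ln t$, the term $t_0$ in (9) is exponential in $L$. Any unbounded allowance $\Lambda(t)=t^{o(1)}$ also yields Theorem 1(b). For example, $\Lambda(t)=2e^{\sqrt{\ln t}}$ permits $t_0=(L+1)^{\ln(L+1)}$. Proposition 1 shows that no algorithm can combine recurrent rate $\rho$ with a version of (2) that is polynomial in $L$.

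**What remains open.** Definition 1 lets the environment choose the spacing constant $C$. For a prescribed spacing, such as $T_{j+1}=T_j^2$, Theorem 2 still applies, but we do not claim that it is tight. We have also not optimized the logarithmic factors.

## References

[1] A. Antos, L. Györfi and M. Kohler. Lower bounds on the rate of convergence of nonparametric regression estimates. *Journal of Statistical Planning and Inference*, 2000.

[2] A. D. Bull. Adaptive-treed bandits. *Bernoulli*, 2015.

[3] A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

[4] A. Ghosh, A. Sankararaman and K. Ramchandran. Problem-complexity adaptive model selection for stochastic linear bandits. *AISTATS*, 2021.

[5] Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. arXiv:1910.09714.

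[6] H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. *NeurIPS*, 2019. arXiv:1905.10221.

[7] R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[8] R. Kleinberg, A. Slivkins and E. Upfal. Bandits and experts in metric spaces. arXiv:1312.1277.

[9] A. Krishnamurthy, J. Langford, A. Slivkins and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. arXiv:1902.01520.

[10] T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015. arXiv:1511.00048.

[11] Y. Liu and A. Singh. Adaptation to misspecified kernel regularity in kernelised bandits. arXiv:2304.13830.

[12] Y. Liu, Y. Wang and A. Singh. Smooth bandit optimization: generalization to Hölder space. arXiv:2012.06076.

[13] A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

[14] W. Ma and T. T. Cai. Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.

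[15] A. Pacchiano, C. Dann, C. Gentile and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

[16] Y. Zhu and P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. *ICML*, 2022.

[17] Y. Zhu and R. Nowak. On regret with multiple best arms. *NeurIPS*, 2020. arXiv:2006.14785.

---

# Supplementary Material

## A Omitted proofs

### A.1 Lemma 1: regret and output of Algorithm 1

Write $\ell=\ell(\tau)$ and $M=M(f)$. We work on the event that

- $|\hat\mu_{x,k}-f(x)|\le c_k$ for all $x\in G(B)$ and $k\le\tau$, and
- the average reward is within $c_\tau$ of $\tau^{-1}\sum_tf(X_t)$.

These are at most $3\tau^2$ conditions. By the Hoeffding–Azuma inequality, each fails with probability at most $2e^{-2\ell}=2(2\tau)^{-4}$. So the event has probability at least $1-1/\tau$.

**Part (i).** Call round $t$ *regular* if $X_t$ has already been played, say $k\ge1$ times, and let $u_t$ be its index. Every arm $x$ has index at least $f(x)-K(x)/B$. Hence

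$$M-D(B)\le u_t\le f(X_t)+4c_k-K(X_t)/B.\tag{14}$$

For $h>0$, we have

$$\sum_{k\ge1}(4c_k-h)_+\le\int_0^\infty\big(4\sqrt{\ell/v}-h\big)_+\,dv=\frac{16\ell}h.$$

Moreover, $\sum_{x\in G(B)}1/K(x)\le2+\frac12\log_2B\le\frac32\ell$. Summing the right inequality of (14) therefore gives

$$\sum_{t\text{ regular}}\big(u_t-f(X_t)\big)\le24\,\ell^2B\le W-2B.\tag{15}$$

At most $2B$ rounds are not regular, and each costs at most $1$. Part (i) follows from (15) and the left inequality of (14).

**Part (ii).** Since $\hat M\le M$ and $\bar f\ge f$, we have $\hat g\le g$, and so $\hat D\le D$.

For the lower bound, we may assume that $b\le B$ and $W\le\tau/3$, because the bound is otherwise nonpositive. Then at least $\tau/2$ rounds are regular. By (15), one of them has $u_t\le M+2W/\tau$.

In that round, every $x\in G(B)$ has been played some number $k\ge1$ of times, and has index at most $u_t$. Thus

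$$\bar f(x)\le\frac{\hat\mu_{x,k}+3c_k}2+\frac{\hat\mu_{x,k}-c_k}2\le\frac{u_t+K(x)/B}2+\frac{f(x)}2\le M-\frac{g(x)}2+\frac{K(x)}{2b}+\frac W\tau.$$

Since $B\ge\sqrt\tau$, we have $2c_\tau\le W/\tau$. Part (i) then gives $\hat M\ge M-D(B)-2W/\tau$. Subtracting the two bounds yields a lower bound on $\hat M-\bar f(x)$. That lower bound is at most $1$, so it survives clipping:

$$\hat g(x)+\frac{K(x)}b\ge\frac12\Big(g(x)+\frac{K(x)}b\Big)-D(B)-\frac{3W}\tau.$$

Take the minimum over $x\in G(b)$. ∎

### A.2 Corollary 2: rates with exceptions

Sufficiency is Theorem 1(b), applied with $\theta_j=\beta(y)$ for all $j$.

Conversely, suppose that an algorithm achieves $\beta$ with $n-1$ exceptions. Its recurrent rate $\beta'$, for $L=1$ say, is at most $\beta$. Suppose that the $n$-th iterate exceeds $y$, for some $y$ with $\beta(y)<1$. By continuity, there is $t\in(\beta(y),1)$ such that the vector $(t,\dots,t)$ has $z_n\ge y$.

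Replacing $\beta$ by $\beta'$ in (5) can only increase each $z_j$, by induction on $j$. So Theorem 1(a) shows that $(t,\dots,t)-\varepsilon$ can be enforced. For small $\varepsilon$, this is a contradiction. ∎

### A.3 Theorem 3: parts (a) and (b)

**Part (a).** We may assume that $\rho(y)+\varepsilon<1$. Take $n=\lceil\log_2(1/\varepsilon)\rceil$ and $\theta_j=\rho(y)+\varepsilon$. The last term of the sum in (3) is at least $2^n\varepsilon\ge1$, so $z_n\le y$.

Select the first horizon $T_1$ that violates the claimed bound, then the first violating horizon $T_2\ge T_1^2$, and so on. By Theorem 2 with $t_0=1$, at most $n-1$ horizons are selected. The windows $[T_j,T_j^2)$ cover all the violations. Since $\varepsilon$ is arbitrary, $\vartheta(f)\le\rho(y)$.

**Part (b).** Let $t$ be large in terms of $L$ and $\varepsilon$. Consider horizons in the range $[t,\exp(t^{\varepsilon/4})]$, and take $\theta_j=\rho(y)+\varepsilon/2$. The right-hand side of (9) is then at most $T_j^{\rho(y)+\varepsilon}$.

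The selection argument of part (a) covers the violations in this range by fewer than $\log_2(2/\varepsilon)$ windows. For large $t$, two iterations of $t\mapsto\exp(t^{\varepsilon/4})$ exceed $e^t$. Hence $O(\log^*N)$ such ranges reach $N$. The initial segment needs a bounded number of windows. ∎

## B Proofs of the lower bounds

Fix an algorithm. Let $Z\in[0,1]$ be a function of the first $T$ rounds. For Gaussian noise of variance $1/4$, Pinsker's inequality and the chain rule for relative entropy (see [3] or [6, Appendix F]) give

$$\big|\mathbb E_fZ-\mathbb E_{f'}Z\big|\le\Big(\mathbb E_f\sum_{t=1}^T\big(f(X_t)-f'(X_t)\big)^2\Big)^{1/2}.\tag{16}$$

Apply this to $Z=T^{-1}\sum_t(M(f)-f(X_t))$. The gap functions of $f$ and $f'$ differ by at most $2\|f-f'\|_\infty$, so

$$|R_T(f)-R_T(f')|\le3T^{3/2}\|f-f'\|_\infty.\tag{17}$$

### B.1 One step

Let $f$ be maximal on a whole interval $P$, and let $\Delta>0$ satisfy $M(f)+2\Delta\le1$. Cut the middle third of $P$ into three equal intervals. Call the first one $P^0$ and the last one $J$, and set $f^0=f+\Delta\mathbf 1_{P^0}$.

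**Lemma 2.** *Let $B\ge1/\Delta$, and suppose that $R_T(f^0)\le B$ or $T\Delta\le B$. Then there is an interval $P^1\subset J$, of length at least $|P|/(600B\Delta)$, such that $f^1=f^0+2\Delta\mathbf 1_{P^1}$ satisfies $R_T(f^1)\ge T\Delta/2$.*

*Proof.* Let $N(I)$ be the number of plays in $I$ up to time $T$. Under $f^0$, each play in $J$ costs $\Delta$. So either hypothesis gives $\mathbb E_{f^0}N(J)\le\min(T,B/\Delta)$.

Partition $J$ into $\lceil64B\Delta\rceil\le65B\Delta$ equal intervals. One of them, which we call $P^1$, satisfies

$$\mathbb E_{f^0}N(P^1)\le\min\Big(\frac T{64},\frac1{64\Delta^2}\Big).$$

By (16), $\mathbb E_{f^1}N(P^1)/T\le\frac1{64}+\frac14\le\frac12$. Under $f^1$, each play outside $P^1$ costs at least $\Delta$. ∎

### B.2 Staircases

Fix integers $t_1$ and $\lambda\ge2$, and let $t_{i+1}=t_i^\lambda$. A *type* is a pair $(q,b)$ with $0<q\le\min(b,1)$ and $b\le2$.

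Start from $f_0\equiv1/2$ and $P_0=[0,1]$. Step $i$, of type $(q,b)$, applies Section B.1 to $(f_{i-1},P_{i-1})$ with

$$T=t_i,\qquad\Delta=\Delta_i=t_i^{-q},\qquad B=t_i^b.$$

- If the hypothesis of Lemma 2 holds, the step is *narrow*, and $(f_i,P_i)=(f^1,P^1)$.
- Otherwise the step is *wide*, and $(f_i,P_i)=(f^0,P^0)$.

In both cases, $f_i$ is maximal on $P_i$, and $P_i$ lies in the middle third of $P_{i-1}$. The *staircase* $f$ is the last $f_i$, or the limit of the $f_i$ if there are infinitely many steps.

**Lemma 3.** *Fix $L>0$, a finite set of types, and a finite set $\mathcal Z\subset(0,1)$. If $\lambda$ is large enough, and then $t_1$ is large enough, every staircase built from these types is well defined and has the following properties.*

*(i) If step $i$ has type $(q,b)$, then $R_{t_i}(f)\ge t_i^b-1$ when the step is wide, and $R_{t_i}(f)\ge t_i^{1-q}/2-1$ when it is narrow.*

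*(ii) Let $z\in\mathcal Z$. If every narrow step has $q>zb$, then $f\in\mathcal H_z(L)$. If all but finitely many do, then $f\in\mathcal H_z(L')$ for some $L'$.*

*Proof.* Choose $\lambda$ so that $\lambda q\ge2$ for all the types. Choose $t_1\ge600$ so that $\Delta_1\le1/8$ for all the types. Then $\Delta_{i+1}\le t_i^{-2}\le\Delta_i/2$. Step $i$ adds at most $2\Delta_i$ to the function, so

$$0\le f-f_{i-1}\le4\Delta_i.$$

In particular, all the functions take values in $[0,1]$. By (17), $|R_{t_i}(f)-R_{t_i}(f_i)|\le12\,t_i^{-1/2}\le1$. Together with Lemma 2 and the definition of a wide step, this proves (i).

For (ii), note that every step has $|P_i|\ge|P_{i-1}|\,t_i^{-3}$. Hence

$$|P_{i-1}|\ge\prod_{k<i}t_k^{-3}\ge t_i^{-6/\lambda}.\tag{18}$$

Let $x^\star$ be the midpoint of the last interval, or the common point of all the $P_i$ if there are infinitely many steps. It maximizes every $f_i$, and therefore $f$.

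Points that lie in all the $P_i$ are maximizers too. Any other point $x$ lies in $P_{i-1}\setminus P_i$ for some $i$. For such a point, $f_{i-1}(x)=f_{i-1}(x^\star)$, so $f(x^\star)-f(x)\le4\Delta_i$. Also, $|x-x^\star|\ge|P_i|/3$. With $\gamma=z/(1-z)$, it follows that $f\in\mathcal H_z(L')$ for

$$L'=\sup_i\,4\Delta_i\big(3/|P_i|\big)^\gamma.$$

By (18), the $i$-th term of this supremum is at most $4\cdot1800^\gamma\,t_i^{-a}$, where

$$a=\begin{cases}q-6\gamma/\lambda&\text{for a wide step,}\\ q-\gamma(b-q)-6\gamma/\lambda&\text{for a narrow step.}\end{cases}$$

The condition $q>zb$ is equivalent to $q>\gamma(b-q)$. So for large $\lambda$, we have $a>0$ for all wide steps and for all narrow steps with $q>zb$. The corresponding terms are at most $L$ once $t_1$ is large. Finitely many other terms leave the supremum finite. ∎

### B.3 Theorem 1(a)

**The recurrent rate is a profile.** It is nonincreasing and at most $1$, so we only need $\beta\ge\rho$. Take $q\in(y/(1+y),1/2)$, and use $n$ steps of type $(q,1-q)$. Each step has $B=T\Delta$, so it is narrow. Since $q>y(1-q)$, Lemma 3 shows that every exponent below $1-q$ can be enforced $n$ times on $\mathcal H_y(L)$. Letting $q$ decrease to $y/(1+y)$ gives $\beta(y)\ge\rho(y)$.

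**Choice of parameters.** Assume that $z_n\ge y$. By (6), we have $1>z_1\ge\dots\ge z_n\ge y$. We may take $\varepsilon<1$. Define the types

$$q_j=1-\theta_j+\varepsilon/2,\qquad b_j=\beta(z_{j-1})+\varepsilon/2.$$

By (5) and $z_j<1$, they satisfy $z_jb_j<q_j\le\min(b_j,1)$.

Choose $w_0\in(0,1)$ with $\beta(w_0)<b_1$, which is possible by the definition of $\beta(1)$. Let $w_j=z_j$ for $j\ge1$. For each $j$, pick $b_j'\in(\beta(w_{j-1}),b_j)$. By Definition 2, there is an integer $N$ such that, for every $j\le n$, the constant vector of length $N$ with entries $b_j'$ cannot be enforced on $\mathcal H_{w_{j-1}}(L)$.

Finally, fix $\lambda$ as in Lemma 3, for these types and for $\mathcal Z=\{w_0,\dots,w_n,y\}$.

**Construction.** We build a staircase in $n$ stages. Stage $j$ performs steps of type $(q_j,b_j)$ until one of them is narrow.

We claim that, for large $t_1$, each stage ends within $N$ steps. Suppose instead that stage $j$ begins with $N$ wide steps, and stop the staircase there. Its narrow steps come from the stages $k<j$, and they satisfy $q_k>z_kb_k\ge w_{j-1}b_k$. So by Lemma 3, this staircase belongs to $\mathcal H_{w_{j-1}}(L)$. Its regret is at least $t_i^{b_j}-1\ge t_i^{b_j'}$ at $N$ consecutive horizons $t_i\ge t_1$. By the choice of $N$, and Definition 1 with $C=\lambda$, this is impossible once $t_1$ is large.

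**Conclusion.** Let $f$ be the completed staircase, and let $T_j$ be the horizon of the narrow step of stage $j$. Then $T_j^2\le T_{j+1}\le T_j^{\lambda^N}$. Since $q_j>yb_j$ for all $j$, Lemma 3 gives $f\in\mathcal H_y(L)$. It also gives

$$R_{T_j}(f)\ge\tfrac12T_j^{\theta_j-\varepsilon/2}-1\ge T_j^{\theta_j-\varepsilon}\qquad\text{for }j=1,\dots,n,$$

provided that $t_1$ is large. So $\theta-\varepsilon$ can be enforced. ∎

### B.4 Proposition 1

Fix $y$ and $L$. Take $b\in(m,2]$ with $yb<1$, and $q\in(yb,\min(b,1))$. Use $n$ steps of type $(q,b)$.

By (18), the function $f^0$ considered at step $i$ is maximal on an interval of half-length $h\ge t_i^{-6/\lambda}/18$. Its gaps are at most $1$, so it belongs to $\mathcal H_w(h^{-\gamma})$, where $\gamma=w/(1-w)$. If $\lambda$ and $t_1$ are large, the hypothesis gives

$$R_{t_i}(f^0)\le C(1+h^{-\gamma})^\kappa\,t_i^m\le t_i^b.$$

So all the steps are narrow. Since $n$ is arbitrary, Lemma 3 yields $\beta(y)\ge1-q$. Let $q$ decrease to $yb$, and then $b$ to $m$. ∎

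### B.5 Theorem 3(c)

Let $V(y)$ be the supremum in the statement. It is nonincreasing with values in $[0,1]$. Put $m=\lim_{y\to1}V(y)$, so that $V\ge m$.

Fix $y$. Take $b\in(m,2]$ with $yb<1$, then $q\in(yb,\min(b,1))$, and $w\in(0,1)$ with $V(w)<b$. Let $f$ be the infinite staircase whose steps all have type $(q,b)$. Apply Lemma 3 with $L=1$ and $\mathcal Z=\{y,w\}$.

Suppose that only finitely many steps are narrow. Then $f\in\mathcal H_w(L')$ for some $L'$, while the wide steps give $\vartheta(f)\ge b>V(w)$. This is impossible.

So infinitely many steps are narrow, and $\vartheta(f)\ge1-q$. Since $f\in\mathcal H_y(1)$, we get $V(y)\ge1-q$. Letting $q$ decrease to $yb$ and $b$ to $m$ gives $V(y)\ge1-my$. Finally, letting $y\to1$ gives $m\ge1/2$. ∎
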